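# On the attraction of stochastic gradient descent by isolated minimizers of order two

Claude

*Autonomous unpublished manuscript*

**Abstract** An ℓ-stable function with zero first derivative and positive lower Peano derivative at a point has an isolated minimizer of order 2 there, but other local minimizers may accumulate at it. We ask whether stochastic gradient descent can converge to such a point. The noise is assumed to be i.i.d. and isotropic, with an exponential moment and finite Fisher information. We prove local convergence with high probability for the steps $n^{-\alpha}$, $0<\alpha<1$, and for the steps $(\ln n)^\beta/n$ when $\beta$ exceeds a barrier index of the minimizer. For a class of radial self-similar functions this index is the exact threshold: for smaller $\beta\ge0$, in particular for the steps $1/n$, convergence to the minimizer has probability zero. We also find the best bounds on the index for ℓ-stable and for $C^{1,1}$ functions.

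**Keywords** ℓ-stable function · $C^{1,1}$ function · Peano derivative · Isolated minimizer of order 2 · Stochastic gradient descent · Step size

**Mathematics Subject Classification** 49K10 · 62L20 · 90C15

## 1 Introduction and preliminaries

The classical second-order sufficient condition certifies that a point is a minimizer, and it also guarantees that gradient methods are attracted by this point. Bednařík and Pastor [4], extending [9], obtained the first conclusion under very weak smoothness. Their first example,

$$f(y)=\int_0^{|y|}t\Big(\frac{19}{20}+\sin\ln t\Big)dt, \tag{1}$$

puts the second conclusion in doubt. It satisfies their condition at $0$, but it has a geometric sequence of local minimizers tending to $0$. No other point is therefore attracted to $0$ by the gradient flow. Noise helps to cross the barriers, but its effect vanishes with the step size.

Can stochastic gradient descent converge to a minimizer of this kind? For the function (1), Gaussian noise and steps proportional to $(\ln n)^\beta/n$, we show that the probability of convergence to $0$ is positive if $\beta>0.358\ldots$ and zero if $0\le\beta<0.358\ldots$ . This is a special case of Theorems 3 and 4.

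We write $\|\cdot\|$ for the Euclidean norm of $\mathbb R^N$, $S$ for the unit sphere and $B(x,r)$ for closed balls. For $f:\mathbb R^N\to\mathbb R$ put

$$f^\ell(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}t,\qquad \underline f'^{\ell}_P(x;h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)-tf^\ell(x;h)}{t^2/2}.$$

The function $f$ is *ℓ-stable at $x$ with constant $K$* if $|f^\ell(y;h)-f^\ell(x;h)|\le K\|y-x\|$ for all $y$ near $x$ and all $h\in S$. The condition of [4] is the following.

**(C1)** $f$ is continuous and ℓ-stable at $x$, and $f^\ell(x;h)=0$, $\underline f'^{\ell}_P(x;h)>0$ for all $h\in S$.

**Theorem 1** ([4, Theorem 6]) *Under* (C1), *$x$ is an isolated minimizer of order 2, that is, $f(y)\ge f(x)+c\|y-x\|^2$ near $x$ for some $c>0$.*

Let $g(y)=f'(y)$ if $f$ is differentiable at $y$, and $g(y)=0$ otherwise. Stochastic gradient descent [14], started at an index $m\ge2$ from a given point $X_m$, is the recursion

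$$X_{n+1}=X_n-\gamma_n\big(g(X_n)+\xi_{n+1}\big),\qquad \gamma_n=\gamma\,\frac{(\ln n)^\beta}{n^\alpha}, \tag{2}$$

where $\gamma>0$, $0<\alpha\le1$ and $\beta\ge0$. Our assumption on the noise is:

**(C2)** The $\xi_n$ are i.i.d. with mean zero and covariance $\sigma^2I$, $\sigma>0$. Moreover $\mathbb Ee^{c\|\xi_n\|}<\infty$ for some $c>0$, and $\xi_n$ has a density $\rho$ with $\sqrt\rho\in W^{1,2}(\mathbb R^N)$.

The last requirement is finite Fisher information. For smooth functions the following is known.

**Theorem 2** (special case of [12, Theorem 4]) *Let $f$ be $C^2$, $f'(x)=0$, let $f''(x)$ be positive definite, and assume* (C2). *Given $\varepsilon>0$, use the steps $\gamma/(n+m)^\alpha$, $n\ge1$, with suitably large $\gamma$ and $m$. Then iterates started near $x$ stay in a neighbourhood of $x$ with probability at least $1-\varepsilon$. Conditionally on this event, the mean of $\|X_n-x\|^2$ is $O(n^{-\alpha})$.*

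Other local convergence theorems assume that the limit is an attractor of the gradient flow [5], or that a Łojasiewicz inequality holds [8]. Neither is true for (1) at $0$. We prove a convergence theorem whose only hypothesis on $f$ is (C1), and show that its restriction on the steps is sharp.

## 2 Main result

**Definition 1** Assume (C1). Let $\hat f(y)$ be the infimum, over all continuous paths from $y$ to $x$, of the maximum of $f$ on the path. The *barrier index* of $f$ at $x$ is

$$\beta^*(f;x)=\limsup_{y\to x}\frac{\hat f(y)-f(y)}{f(y)-f(x)}.$$

The numerator corresponds to the depth used by Hajek [10] in simulated annealing. The quotient is an infinitesimal version of the difficulty of a finite energy landscape, see Catoni [7].

In the proofs we take $x=0$ and $f(0)=0$. We also take $\sigma^2=2$, since multiplying $f$ and $\xi_n$ by a positive constant and dividing $\gamma$ by it changes neither (2) nor $\beta^*$. The letters $c,C$ denote positive constants which may change from line to line.

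Under (C1) put $\mu=\inf_{h\in S}\underline f'^{\ell}_P(x;h)$. By Theorem 1, $\mu>0$. By the mean value theorem [4, Lemma 4], $f$ is $Kr$-Lipschitz on $B(0,r)$ for small $r$. The functions $h\mapsto f(th)/t^2$ are thus equi-Lipschitz on the compact set $S$. Hence, for each $\mu'\in(0,\mu)$ and all $y$ near $0$,

$$\tfrac12\mu'\|y\|^2\le f(y)\le\tfrac12K\|y\|^2,\qquad\|g(y)\|\le K\|y\|. \tag{3}$$

**Proposition 1** *Assume* (C1) *with constant $K$, and let $\kappa=K/\mu$. Then $\beta^*(f;x)\le(\kappa-1)/2$. If $f'$ exists and is $K$-Lipschitz near $x$, then $\beta^*(f;x)=0$ for $\kappa\le3$, and*

$$\beta^*(f;x)\le\frac{(\kappa-3)^2}{8(\kappa-1)}\quad\text{for }\kappa>3.$$

*Proof* Let $r=\|y\|$ be small and $\varphi(s)=f(sy/r)$. For $s\le r$ we have $\varphi(s)\le Ks^2/2$ and $\varphi(s)\le\varphi(r)+K(r^2-s^2)/2$. Averaging these bounds and using (3) gives $\varphi(s)\le\frac12(1+K/\mu')\varphi(r)$. The first claim follows as $\mu'\uparrow\mu$.

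For the second claim, suppose that $\max_{[0,r]}\varphi=\varphi(a)>\varphi(r)$. By (3), $\varphi$ has a local minimizer $b\in(a,Cr]$ with $\varphi(b)\le\varphi(r)$. Since $\varphi'$ vanishes at $0$, $a$ and $b$,

$$\varphi(a)\le Ka^2/4,\qquad\varphi(a)-\varphi(b)\le K(b-a)^2/4.$$

Put $k=(K/\mu'-1)/2$. The inequality $\mu's^2/2\le\varphi(b)+K(s-b)^2/2$ at $s=Kb/(K-\mu')$ gives $Kb^2\le4k\varphi(b)$. Thus $t=\varphi(a)/\varphi(b)-1$ satisfies $\sqrt{1+t}+\sqrt t\le\sqrt k$. This forces $k>1$ and $t\le(k-1)^2/(4k)$. Let $\mu'\uparrow\mu$. □

We shall compare (2) with a diffusion. The first lemma does this over one unit of time. For Gaussian noise and constant steps, a better rate in total variation is proved in [6].

**Lemma 1** *Assume* (C2) *with $\sigma^2=2$, and let $v:\mathbb R^N\to\mathbb R^N$ be Borel with $\|v\|\le1$. Let $U_0=Z_0=y$ and*

$$U_{k+1}=U_k-\theta_kh_kv(U_k)-\sqrt{h_k}\,\xi_{k+1},\qquad dZ_t=-v(Z_t)\,dt+\sqrt2\,dB_t,$$

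*where $B_t$ is a Brownian motion, $0<h_k\le\varepsilon$, $|\theta_k-1|\le\varepsilon$ and $|\sum_{k<n}h_k-1|\le\varepsilon$. For each $\Lambda>0$ and all sufficiently small $\varepsilon$,*

$$\mathbb E\exp\Big(\Lambda\max_{k\le n}\|U_k-y\|\Big)\le C,\qquad\int e^{\Lambda\|z-y\|}\,\big|\operatorname{law}U_n-\operatorname{law}Z_1\big|(dz)\le C\varepsilon^{1/36}.$$

*Here $C$ and the bound on $\varepsilon$ depend only on $\Lambda$, $N$ and $\rho$.*

*Proof* The total drift is bounded, and $\mathbb Ee^{\langle a,\xi\rangle}\le e^{C\|a\|^2}$ for small $a$. Doob's inequality, applied coordinatewise, gives the first estimate. The same estimate holds for $Z_1$. By the Cauchy–Schwarz inequality it remains to prove $d_{TV}(U_n,Z_1)\le C\varepsilon^{1/18}$. Put $r=\varepsilon^{2/9}$ and $t_k=\sum_{i<k}h_i$, and let $\chi$ be an independent standard normal vector.

If $t_k\ge\sqrt r$, choose $j$ with $s=t_k-t_j\in[\sqrt r,2\sqrt r]$, and put $T=\sum_{j\le i<k}\sqrt{h_i}\,\xi_{i+1}$. Since $\sqrt\rho\in W^{1,2}$,

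$$\int\sqrt{\rho(z-a)\rho(z)}\,dz\ge1-C\|a\|^2 .$$

The Hellinger affinity between the laws of $(U_j,\dots,U_k)$ with and without drift is therefore at least $\prod(1-Ch_i)\ge1-Cs$. Hence $d_{TV}(U_k,U_j-T)\le C\sqrt s$.

As in Stam's inequality [15], integration by parts gives, for smooth compactly supported $\varphi$,

$$\mathbb E\nabla\varphi(T)=-\frac1s\,\mathbb E\Big[\varphi(T)\sum_{j\le i<k}\sqrt{h_i}\,\frac{\nabla\rho}{\rho}(\xi_{i+1})\Big].$$

The summands are independent, centred and square integrable, so $d_{TV}(T+a,T)\le C\|a\|/\sqrt s$. For the diffusion, Girsanov's theorem gives $d_{TV}(Z_t,Z_{t-s}+\sqrt{2s}\chi)\le C\sqrt s$ whenever $s\le t$. Consequently, for $t_k\ge\sqrt r$ and $\sqrt r\le t\le t'\le t+r$,

$$d_{TV}(U_k+\sqrt{2r}\chi,U_k)+d_{TV}(Z_t+\sqrt{2r}\chi,Z_t)+d_{TV}(Z_{t'},Z_t)\le Cr^{1/4}. \tag{4}$$

Fix $k$ with $t_k\ge\sqrt r$ and a Borel function $\varphi$ with $|\varphi|\le1$. Put $u(t,\cdot)=e^{(t_k+r-t)\Delta}\varphi$ and $\psi_i=\langle v,\nabla u(t_i,\cdot)\rangle$. Then $\partial_tu=-\Delta u$ and $|\psi_i|\le C(t_k-t_i)^{-1/2}$. For $t\le t_k$, the space derivatives of $u$ up to order four are $O(r^{-2})$. The formulas of Taylor and Itô give

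$$\mathbb Eu(t_k,U_k)=u(0,y)-\sum_{i<k}h_i\,\mathbb E\psi_i(U_i)+O(\varepsilon^{1/2}r^{-2}),$$

$$\mathbb Eu(t_k,Z_{t_k})=u(0,y)-\sum_{i<k}\int_{t_i}^{t_{i+1}}\mathbb E\psi_i(Z_t)\,dt+O(\varepsilon r^{-2}).$$

Here $\varepsilon^{1/2}r^{-2}=r^{1/4}=\varepsilon^{1/18}$, and the terms with $t_i<\sqrt r$ contribute $O(r^{1/4})$. By (4), the numbers $d_k=d_{TV}(U_k,Z_{t_k})$ satisfy

$$d_k\le Cr^{1/4}+C\sum_{i<k,\ t_i\ge\sqrt r}h_i(t_k-t_i)^{-1/2}d_i.$$

Choose $a$ with $C\int_0^\infty s^{-1/2}e^{-as}ds\le1/2$, multiply by $e^{-at_k}$ and maximize over $k$. This gives $d_n\le Cr^{1/4}$, and (4) allows us to replace $Z_{t_n}$ by $Z_1$. □

The errors in Lemma 1 cannot simply be added, because escape from a well takes exponentially long. We show next that an error which is polynomially small in the size of the domain is harmless over arbitrarily long times.

Let $M\ge2$ be an integer. In Lemmas 2 and 3 all functions and sets are $M$-periodic in each coordinate, and all constants depend only on $N$. The corresponding torus consists of $M^N$ half-open unit cubes, called *cells*. A *step function* is a nonnegative function which is constant on cells.

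Let $V$ be 1-Lipschitz and let $\pi(dy)=e^{-V(y)}dy$ on the torus. Let $P$ be the time-one transition kernel of $Z$ with $v=\nabla V$. We use three standard facts:

- $P$ is self-adjoint in $L^2(\pi)$.
- $P(y,dz)\ge c\,dz$ on $B(y,3\sqrt N)$, by the Gaussian lower bound [1].
- $P\varphi(z)\le CP^2\varphi(y)$ for bounded $\varphi\ge0$ and $\|y-z\|\le2\sqrt N$, by the parabolic Harnack inequality [2].

Let $q\not\equiv0$ be a step function with $q\le1/2$. Put $P_q\varphi=P((1-q)\varphi)$ and $G=\sum_{k\ge0}P_q^k$. By the lower bound on $P$, the function $G1$ is bounded. For a random sequence $(Y_k)$ put

$$\Sigma(w)=\sum_{k\ge0}w(Y_k)\prod_{j=1}^k\big(1-q(Y_j)\big).$$

For the Markov chain with kernel $P$ we have $\mathbb E\Sigma(w)=Gw(Y_0)$. The following lemma is a continuous-state relative of the entrywise perturbation bounds for finite Markov chains [13].

**Lemma 2** *There are $\Lambda_0,c_0>0$ with the following property. Let $(Y_k)$ be adapted to a filtration $(\mathcal F_k)$, with $Y_0$ given. Suppose that the conditional laws $Q_k$ of $Y_{k+1}$ given $\mathcal F_k$ satisfy*

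$$\int e^{\Lambda_0\|z-Y_k\|}\,|Q_k-P(Y_k,\cdot)|(dz)\le c_0M^{-N}. \tag{5}$$

*Then $\frac12Gw(Y_0)\le\mathbb E\Sigma(w)\le2Gw(Y_0)$ for every $q$ as above and every step function $w$.*

*Proof* Let $s$ be a step function or the function $Pq$. In both cases $s(z)\le CPs(y)$ for $\|y-z\|\le2\sqrt N$. Suppose that $\psi\ge0$ is bounded and $\psi=P_q\psi+s-t1_E$, where $E$ is a cell and $t\ge0$. Then $P\psi+s\le2(\psi+t)$. For $\|y-z\|\le2\sqrt N$ we obtain

$$\psi(z)\le(P\psi+s)(z)\le CP(P\psi+s)(y)\le6C(\psi(y)+t).$$

By iteration,

$$\psi(z)+t\le C^{1+\|y-z\|}(\psi(y)+t)\quad\text{for all }y,z. \tag{6}$$

Put $\varphi=Gw$. For a cell $E$ let

$$\varphi_E=\inf_E\varphi,\qquad\Gamma_E=\sup G1_E,\qquad u_E=G1_E/\Gamma_E.$$

Stopping the chain with kernel $P$ on its first visit to $E$ shows that $\sup_Eu_E=1$ and $\varphi\ge\varphi_Eu_E$.

Fix $y\in E$. Inequality (6) applies to $\psi_1=1-u_E$, with $s=Pq$ and $t=1/\Gamma_E$. Since $\inf_E\psi_1=0$ and $q\le CPq\le C(\psi_1+1/\Gamma_E)$, we get

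$$\psi_1(z)+q(z)\le C^{1+\|y-z\|}/\Gamma_E.$$

Inequality (6) also applies to $\psi_2=\varphi-\varphi_Eu_E$, with $s=w$ and $t=\varphi_E/\Gamma_E$. Here $\inf_E\psi_2\le\varphi_E\sup_E\psi_1\le Ct$. As $\varphi-\varphi_E=\psi_2-\varphi_E\psi_1$, there are $C_1,\Lambda_0$ such that

$$|(1-q(z))\varphi(z)-\varphi_E|\le C_1e^{\Lambda_0\|z-y\|}\varphi_E/\Gamma_E\quad\text{for all }z.$$

Take $c_0=1/(4C_1)$. The measure $Q_k-P(Y_k,\cdot)$ annihilates constants, and $P_q\varphi=\varphi-w$. Therefore

$$\Big|\mathbb E\big[((1-q)\varphi)(Y_{k+1})\mid\mathcal F_k\big]-(\varphi-w)(Y_k)\Big|\le w'(Y_k),\qquad w'=\frac1{4M^N}\sum_E\frac{\varphi_E}{\Gamma_E}1_E.$$

The error $w'$ is again a step function, and

$$Gw'=\frac1{4M^N}\sum_E\varphi_Eu_E\le\frac14Gw.$$

Define $w_0=w$, $w_{j+1}=w_j'$ and $\Phi^\pm=Gw\pm\sum_{j\ge1}Gw_j$. Both $\Phi^+$ and $\Phi^-$ lie between $\frac23Gw$ and $\frac43Gw$. The errors telescope, so that

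$$\pm\,\mathbb E\big[((1-q)\Phi^\pm)(Y_{k+1})\mid\mathcal F_k\big]\le\pm(\Phi^\pm-w)(Y_k).$$

Multiply by $\prod_{j=1}^k(1-q(Y_j))$, take expectations and sum over $k$. The upper sign gives $\mathbb E\Sigma(w)\le\Phi^+(Y_0)$. For $w=1$ this shows that the mean of the product tends to zero. The lower sign then gives $\mathbb E\Sigma(w)\ge\Phi^-(Y_0)$. □

For a nonempty union of cells $A$, put $\tau_A=\min\{k\ge0:Y_k\in A\}$ and

$$d(A)=\sup_y\ \inf_{\text{paths from }y\text{ to }A}\ \Big(\max_{\text{path}}V-V(y)\Big)\le\sqrt NM.$$

Part (ii) of the next lemma uses a path argument familiar from simulated annealing [11].

**Lemma 3** *Assume* (5), *and let $n\ge2$ be an integer.*

(i) $\mathbb P(\tau_A\le n)\le CnM^N\exp(V(Y_0)-\inf_AV)$.

(ii) $\mathbb P(\tau_A>n)\le C\exp(-cnM^{-3N}e^{-d(A)})$.

(iii) *If $M$ is large and $n\ge M^{3N+3}e^{d(A\cup E)}$ for some cell $E$, then*
$$\mathbb P(\tau_A\le M^2n)\ge c\min\{1,nM^{-3N}e^{-d(A)}\}.$$

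*Proof* (i) Take $q=1/n$. Then $\int G1_A\,d\pi=n\pi(A)$, and (6) gives $G1_A(Y_0)\le Ce^{V(Y_0)}n\pi(A)$. Since $\Sigma(1_A)\ge1/4$ on $\{\tau_A\le n\}$, the claim follows from Lemma 2.

(ii) Take $q=\frac121_A$. For a cell $E$, the function $\varphi=(1-q)G1_E$ satisfies $\varphi-P\varphi+1_A\varphi=1_E$. Hence

$$\frac12\iint(\varphi(y)-\varphi(z))^2P(y,dz)\,\pi(dy)+\int_A\varphi^2d\pi\le\Gamma_E\,\pi(E).$$

Join $E$ to $A$ by a chain of at most $M^N$ cells, consecutive ones touching, on which $V\le\inf_EV+d(A)+C$. By the lower bound on $P$, the Lebesgue averages of $\varphi$ over consecutive cells differ by at most $C(e^{d(A)}\Gamma_E)^{1/2}$. The last average is bounded by the same quantity, while the first is at least $c\Gamma_E$ by (6). Thus $\Gamma_E\le CM^{2N}e^{d(A)}$, and

$$\mathbb E\tau_A\le\mathbb E\Sigma(1)\le2\sum_E\Gamma_E\le CM^{3N}e^{d(A)}.$$

This also holds conditionally, from any time on. Repeated use of Markov's inequality proves (ii).

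(iii) Let $p_0$ denote the minimum in the statement, and note that $e^{-M^2}=o(p_0)$. Consider first the chain with kernel $P$. By (ii), from any point it reaches $A\cup E$ within $n$ steps with probability at least $1-e^{-M^2}$.

Put $p_1=\sup_{y\in E}\mathbb P_y(\tau_A\le2n)$ and start the chain in $E$. Then $\mathbb P(\tau_A\le n)\le p_1$. Stopping at the first visit to $A\cup E$ during $[(j-1)n,jn]$ gives

$$\mathbb P\big(jn<\tau_A\le(j+1)n\big)\le p_1+e^{-M^2},\qquad j\ge1.$$

By (ii), $\mathbb P(\tau_A\le Cn/p_0)\ge1/2$. It follows that $p_1\ge cp_0$.

Now take $q=1/2$ on $A$ and $q=1/n$ elsewhere. Then $\sup_EG1_A\ge cp_1$ and $G1_A\ge1$ on $A$. By (6), $G1_A\ge cp_0$ on $A\cup E$. Stopping at $\tau_{A\cup E}$ extends this bound to all points.

For any sequence, $\Sigma(1_A)\le2(1-1/n)^{\tau_A}$. Under (5), Lemma 2 therefore gives $cp_0\le\mathbb P(\tau_A\le M^2n)+e^{-M^2}$. □

We now put (2) into this framework. Assume (C1), (C2) and $\omega_n:=n\gamma_n\to\infty$. Fix $\mu'$ as in (3), a number $L>1$, and $p=36N+1$. For a large index $n$ put

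$$H=\ln\omega_n,\quad R=\Big(\frac{2L\gamma_nH}{\mu'}\Big)^{1/2},\quad\delta=\frac{\gamma_n}{KR},\quad M=\Big\lceil\frac{4R}\delta\Big\rceil,\quad J=\lfloor\omega_nH^{-p}\rfloor.$$

Then $R/\delta=2KLH/\mu'$, so $M\asymp H$. Define

$$V(u)=\min\{f(\delta u)/\gamma_n,\ LH\}\quad\text{for }\|u\|\le R/\delta.$$

Put $V=LH$ on the rest of $[-M/2,M/2]^N$, and extend $V$ periodically. By (3) and the Lipschitz bound preceding it, $V$ is 1-Lipschitz. Let $v=\nabla V$ where this exists and $v=0$ elsewhere, and let

$$\Omega=\{u:\|u\|<R/\delta,\ V(u)<LH\}.$$

Given $X_n$, put $U_n=X_n/\delta$. Define $U_j$ for $j>n$ by the recursion of Lemma 1, with $h_j=(\gamma_j/\delta)^2$ and $\theta_j=\gamma_n/\gamma_j$. Cut the indices into consecutive blocks, closing each block as soon as its sum of the $h_j$ reaches 1. Let $n=j_0<\dots<j_J$ be the endpoints of the first $J$ blocks. Put $Y_k=U_{j_k}$ for $k\le J$, and continue $(Y_k)$ afterwards with the kernel $P$.

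**Lemma 4** *For large $n$, uniformly in $X_n$, the following hold.*

(i) *$X_j=\delta U_j$ up to and including the first $j$ with $U_j\notin\Omega$.*

(ii) *$j_J\le n(1+H^{-p})$, and $j_k\ge n(1+cH^{-p-1})$ for $J/2\le k\le J$.*

(iii) *$(Y_k)$ satisfies* (5).

(iv) *For fixed $\eta>0$, the probability that $\|U_j-Y_k\|>\eta H$ for some $k<J$ and $j_k\le j\le j_{k+1}$ decays faster than any power of $\omega_n$.*

*Proof* On $\Omega$ we have $v(u)=\delta g(\delta u)/\gamma_n$, which gives (i). For $n\le j\le n(1+H^{-p})$ we have $|\theta_j-1|\le CH^{-p}$ and $h_j\asymp\gamma_nH=o(H^{-p})$. The number of indices in a block is thus of order $1/(\gamma_nH)$, which gives (ii). Lemma 1 applies to each block with $\varepsilon=CH^{-p}$. Since $\varepsilon^{1/36}=o(M^{-N})$, (iii) follows. The probability in (iv) is $O(Je^{-\Lambda\eta H})$ for every $\Lambda$. □

**Theorem 3** *Assume* (C1) *and* (C2). *Let either $\alpha<1$, or $\alpha=1$ and $\beta>\beta^*(f;x)$. Then there are $c,C>0$ such that*

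$$\mathbb P\Big(\|X_n-x\|^2\le C\gamma_n\ln(n\gamma_n)\ \text{ for all }n\ge m\Big)\to1\quad\text{as }m\to\infty,$$

*uniformly over the starting points with $\|X_m-x\|^2\le c\gamma_m\ln(m\gamma_m)$.*

*If moreover $\rho>0$ almost everywhere, then for every $m$ and every starting point, $\|X_n-x\|^2=O(\gamma_n\ln(n\gamma_n))$ with positive probability.*

*Proof* By Proposition 1, $\beta^*$ is finite. In both cases we can choose $\beta^*<\beta_1<\beta_2<\beta_3$ with $\omega_n\ge c(\ln n)^{\beta_3}$. Put $s=1+1/\beta_2$, and choose $\eta\in(0,1)$ with

$$(s-1-3\eta)\beta_3>1. \tag{7}$$

Call an index $n$ *good* if $\|X_n\|^2\le2\eta\gamma_n\ln\omega_n/K$.

Start at a large good index $n$, and use the above construction with $L=s+2\eta$. By (3), $Y_0\in\Omega$ and $V(Y_0)\le\eta H$. Let $A$ be the union of the cells which meet $\{V\ge sH\}$. Lemma 3(i) gives

$$\mathbb P(\tau_A\le J)\le\omega_n^{1-s+\eta+o(1)}.$$

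Let $E_0$ be the cell containing $0$, and let $u\in\Omega$ with $V(u)<sH$. By Definition 1, there is a path from $u$ to $0$ on which $f(\delta\,\cdot)/\gamma_n\le(1+\beta_1)V(u)$. Stop it if it reaches $\{V=sH\}$. Along the stopped path,

$$V-V(u)\le\min\{\beta_1V(u),\ sH-V(u)\}\le\vartheta H,\qquad\vartheta=\frac{s\beta_1}{1+\beta_1}<1.$$

Thus $d(A\cup E_0)\le\vartheta H$. By Lemma 3(ii), $(Y_k)$ visits $A\cup E_0$ during $[J/2,J]$ except with probability at most $\exp(-\omega_n^{1-\vartheta-o(1)})$.

Combining these bounds with Lemma 4(iv), we see that with probability at least $1-\omega_n^{1-s+2\eta}$ all of the following hold:

- $Y_0,\dots,Y_J$ avoid $A$;
- the displacement within every block is at most $\eta H$;
- $Y_k\in E_0$ for some $k\in[J/2,J]$.

On this event $V(U_j)<LH$ for $n\le j\le j_J$. The periodic copies of $\Omega$ are more than $\eta H$ apart, so $U_j$ stays in $\Omega$. Therefore

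$$\|X_j\|^2\le R^2\le C\gamma_j\ln\omega_j\quad\text{for }n\le j\le j_J.$$

If $Y_k\in E_0$, then $\|X_{j_k}\|^2\le N\delta^2=O(\gamma_n/H)$, so $j_k$ is good.

Restart the argument at the first good index $j_k$ with $k\ge J/2$, which is a stopping time. By Lemma 4(ii), there are at most $C(\ln\omega_{2^i})^{p+1}$ restarts in $[2^i,2^{i+1})$. If $m$ is good, the probability that some stage fails is thus at most

$$C\sum_{i\ge\lfloor\log_2m\rfloor}\omega_{2^i}^{1-s+3\eta}\le C\sum_{i\ge\lfloor\log_2m\rfloor}i^{-(s-1-3\eta)\beta_3}.$$

By (7), this tends to zero. Finally, if $\rho>0$ almost everywhere, then from any start every sufficiently large later index is good with positive probability. □

For the converse we consider functions built like (1). We call $f(y)=F(\|y\|)$ *self-similar with one well per period* if $F(\lambda r)=\lambda^2F(r)$ for some $\lambda>1$ and all $r\ge0$, and there are $0<b/\lambda<a<b$ such that:

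- $F$ is positive and Lipschitz on $[b/\lambda,b]$;
- $F$ is nondecreasing on $[b/\lambda,a]$;
- $F$ is $C^1$ on $(a,b)$, with $F'<0$ there.

Such a function satisfies (C1) at $0$, and (3) holds on all of $\mathbb R^N$. Since $\hat f(y)=\max_{[0,\|y\|]}F$,

$$\beta^*(f;0)=\frac D{F(b)},\qquad D:=F(a)-F(b). \tag{8}$$

**Theorem 4** *Let $f$ be self-similar with one well per period, and assume* (C2). *If $\alpha=1$ and $0\le\beta<\beta^*(f;0)$, then for every $\gamma>0$, every $m$ and every starting point,*

$$\liminf_{n\to\infty}\|X_n\|>0\quad\text{almost surely}.$$

*Proof* Choose $\eta>0$ with

$$1+\eta<\lambda^2,\qquad\beta\Big(\eta+\frac{1+\eta}{\beta^*}\Big)<1. \tag{9}$$

Choose $a<a'<b'<b$ and a smooth nonincreasing function $W$, constant on $[0,a]$ and on $[b,\infty)$, such that

$$F'<W'<0\ \text{ on }[a',b'],\qquad W(b')=0,\qquad D':=W(a')>\frac D{1+\eta}.$$

This is possible by taking $a',b'$ close to $a,b$, and $W'$ close to $F'$ on $[a',b']$.

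If $\beta>0$, put $B_n=(1+\eta)\ln\omega_n/D$. If $\beta=0$, let $B_n=B$ be a large constant. Put $r_k=\lambda^{-k}$, and for large $k$ let $n_k$ be the last index $n$ with $r_k^2\le\gamma_nB_n$. Then

$$r_k^2/\gamma_{n_k}\sim B_{n_k},\qquad n_{k+1}/n_k\to\lambda^2,\qquad\omega_{n_k}\asymp k^\beta.$$

Below, $k$ is large, $r=r_k$, and $(\mathcal F_n)$ is the natural filtration of (2).

*Step 1. If $n\ge n_k$ and $\|X_n\|\ge b'r$, then the conditional probability, given $\mathcal F_n$, of a later visit to $B(0,a'r)$ is at most $1/2$.*

Let $j\ge l\ge n_k$. Put $\nu=r^2/\gamma_l$, $t=\gamma_j/\gamma_l\le1$, and

$$\varphi(y)=\exp\big(\nu W(\|y\|/r)\big),\qquad y^+=y-\gamma_j(g(y)+\xi).$$

The gradient of $\ln\varphi$ is $O(r/\gamma_l)$ and its Hessian is $O(1/\gamma_l)$. For $a'r\le\|y\|\le2br$, the increment $\zeta=\ln\varphi(y^+)-\ln\varphi(y)$ therefore satisfies

$$|\zeta|\le Ctr(1+\|\xi\|),\qquad\zeta=-trW'\Big(rF'+\frac{\langle y,\xi\rangle}{\|y\|}\Big)+O\big(t\gamma_j(1+\|\xi\|)^2\big).$$

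Here $W'$ and $F'$ are evaluated at $\|y\|/r$, and $W'F'$ is read as $0$ where $W'=0$. Using $e^\zeta\le1+\zeta+\zeta^2/2+|\zeta|^3e^{|\zeta|}$, we get

$$\mathbb E\varphi(y^+)\le\varphi(y)\Big[1+\nu\gamma_j\Big(W'(W'-F')+C(r+1/\nu)\Big)\Big].$$

On $[a',b']$ we have $W'(W'-F')\le-c$. Hence, for large $k$ (and large $B$ if $\beta=0$),

$$\mathbb E\varphi(y^+)\le\varphi(y)+C\nu\gamma_j1_{\{\|y\|\ge b'r\}}. \tag{10}$$

Inequality (10) also holds for $\|y\|>2br$. In that case we expand about $y-\gamma_jg(y)$, which lies outside $B(0,br)$, where $\varphi$ is constant.

Put $l_i=2^in_k$ and $\nu_i=r^2/\gamma_{l_i}$. Suppose that the sequence enters $B(0,a'r)$ after time $n$. The last index before the first such entry at which $\|X_j\|\ge b'r$ lies in some interval $[l_i,2l_i)$.

To bound the probability of this for a given $i$, take $l=l_i$. Start at the first index $j\ge n$ in the interval with $\|X_j\|\ge b'r$; there $\varphi\le1$. Stop on entering $B(0,a'r)$, where $\varphi\ge e^{\nu_iD'}$, or at the first $j\ge2l_i$ with $\|X_j\|\ge b'r$. By (10) and optional stopping, the probability is at most $(1+C\nu_i\omega_{l_i})e^{-\nu_iD'}$.

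We have $(3/2)^i\nu_0\le\nu_i\le2^i\nu_0$ and $\omega_{l_i}\le2^i\omega_{n_k}$. The sum over $i$ is thus at most

$$C(1+\omega_{n_k})\,\nu_0e^{-\nu_0D'}.$$

If $\beta>0$, this tends to zero because $(1+\eta)D'>D$. If $\beta=0$, it is below $1/2$ for large $B$.

*Step 2. Given $\mathcal F_{n_k}$, with probability at least $1/k$ there is $j\in[n_k,n_{k+1}]$ with $\|X_j\|\ge b'r$.*

Let first $\beta=0$. If there is no such $j$, then (2) and (3) give

$$\Big\|r^{-1}\sum_{n_k\le j<n_{k+1}}\gamma_j\xi_{j+1}\Big\|\le C.$$

By the central limit theorem, this vector converges in law to a nondegenerate normal vector. The inequality therefore fails with probability bounded away from zero.

Let now $\beta>0$. We may assume $\|X_{n_k}\|<b'r$. Apply Lemma 4 at $n=n_k$ with $L>(1+\eta)F(a)/D$, and recall that $\nu_0\sim(1+\eta)H/D$. The ball $O=\{u:\|\delta u\|<br\}$ lies in $\Omega$, and $V(u)=\nu_0F(\|\delta u\|/r)$ on $O$.

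Let $A$ be the union of the cells of the torus not contained in $O$, and let $E_0$ be the cell of $0$. Outward radial paths give the first of the estimates

$$d(A)\le\nu_0F(a),\qquad d(A\cup E_0)\le\nu_0D/\lambda^2.$$

For the second, move outwards when $\|\delta u\|\ge ar$ and inwards otherwise.

By (9), Lemma 3(iii) applies with $\lfloor J/M^2\rfloor=\omega_{n_k}^{1-o(1)}$ in place of $n$. Using (8) and (9), we obtain

$$\mathbb P(\tau_A\le J)\ge\omega_{n_k}^{1-(1+\eta)F(a)/D-o(1)}=\omega_{n_k}^{-\eta-(1+\eta)/\beta^*-o(1)}\ge\frac1k.$$

On this event, Lemma 4(i) and (ii) give an index $j\in[n_k,n_{k+1}]$ with $\|X_j\|\ge br-\sqrt N\delta$. This is at least $b'r$, since $\delta/r=O(1/H)$.

*Step 3.* By the conditional Borel–Cantelli lemma, the event in Step 2 occurs for infinitely many $k$ almost surely. Let $\mathcal E=\{\liminf\|X_n\|=0\}$. By Step 1, almost surely $\mathbb P(\mathcal E\mid\mathcal F_j)\le1/2$ for infinitely many $j$. Since $\mathbb P(\mathcal E\mid\mathcal F_j)\to1_{\mathcal E}$ almost surely, $\mathbb P(\mathcal E)=0$. □

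## 3 Comparisons and examples

**Example 1** For the function (1), integration gives

$$F(r)=r^2\Big(\frac{19}{40}+\frac{2\sin\ln r-\cos\ln r}5\Big).$$

It is self-similar with one well per period, with $\lambda=e^{2\pi}$, $a=e^{-\pi/2-t_0}$ and $b=e^{-\pi/2+t_0}$, where $t_0=\arccos(19/20)$. We find $F(a)=a^2(19+2\sqrt{39})/200$ and $F(b)=b^2(19-2\sqrt{39})/200$. By (8),

$$\beta^*(f;0)=\frac{19+2\sqrt{39}}{19-2\sqrt{39}}\;e^{-4\arccos(19/20)}-1=0.358\ldots$$

Theorems 3 and 4 now give the assertion made in Sect. 1. In particular, this $C^{1,1}$ function has global quadratic growth, and yet the steps $\gamma/n$ almost surely miss its global minimizer, however large $\gamma$ is. So for $\alpha=1$ the Hessian in Theorem 2 cannot be replaced by the lower Peano derivative.

The next two examples show that both bounds of Proposition 1 are best possible in every dimension. In each of them $F$ is defined on $[1,\lambda]$ and extended by self-similarity, with $b=\lambda$.

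**Example 2** Let $\kappa>1$ and $a^2=(\lambda^2+1)/2+(\lambda^2-1)/(2\kappa)$. Put $F(1)=1/2$ and

$$F'(r)=\kappa r\ \text{ on }(1,a),\qquad F'(r)=-\kappa r\ \text{ on }(a,\lambda).$$

Then $F(\lambda)=\lambda^2/2$ and $F(r)\ge r^2/2$. Thus $\mu=1$, and $f$ is ℓ-stable at $0$ with constant $\kappa$. By (8),

$$\beta^*(f;0)=\frac{\kappa-1}2\,(1-\lambda^{-2})\to\frac{\kappa-1}2\quad\text{as }\lambda\to\infty.$$

**Example 3** Let $\kappa>3$, $k=(\kappa-1)/2$ and $a=(\lambda+1)(1+1/k)/2$, with $\lambda$ large. Put $F(1)=\kappa/(4k)$ and

$$F'(r)=\kappa\min\{r-1,a-r\}\ \text{ on }[1,a],\qquad F'(r)=-\kappa\min\{r-a,\lambda-r\}\ \text{ on }[a,\lambda].$$

Then $F(\lambda)=\lambda^2F(1)$, and $f'$ is $\kappa$-Lipschitz. The convex arcs of $F$ lie on the parabolas $F(s)+\kappa(r-s)^2/2$, $s\in\{1,\lambda\}$. These touch $r^2/2$ from above at $r=\kappa s/(\kappa-1)$. The concave arc between them also lies above $r^2/2$, because its endpoints do. Thus $\mu=1$, and

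$$\beta^*(f;0)=k\Big(1-\frac a\lambda\Big)^2\to\frac{(\kappa-3)^2}{8(\kappa-1)}\quad\text{as }\lambda\to\infty.$$

Together with Proposition 1 and Theorems 3 and 4, these examples measure the cost of passing from $C^{1,1}$ functions to ℓ-stable ones.

**Corollary 1** *Assume* (C2) *and $\alpha=1$. Consider one of the following classes of functions satisfying* (C1) *at $x$.*

(a) *The functions with ℓ-stability constant at most $\kappa\mu$, where $\kappa>1$. Put $\beta_\kappa=(\kappa-1)/2$.*

(b) *The functions whose derivative is $\kappa\mu$-Lipschitz near $x$, where $\kappa>3$. Put $\beta_\kappa=(\kappa-3)^2/(8(\kappa-1))$.*

*If $\beta>\beta_\kappa$, the conclusions of Theorem 3 hold for every function of the class. If $0\le\beta<\beta_\kappa$, the class contains a function for which $\mathbb P(X_n\to x)=0$ from every starting point.*

Thus no sequence $\gamma(\ln n)^\beta/n$ serves all minimizers covered by Theorem 1, whereas every sequence $\gamma n^{-\alpha}$ with $0<\alpha<1$ does.

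The result also separates the Peano condition from the Dini condition with which it is compared in [4]. Suppose that $f$ is $C^{1,1}$ near $x$, $f'(x)=0$ and $\liminf_{t\downarrow0}\langle f'(x+th),h\rangle/t>0$ on $S$. The compactness argument used for (3) gives $\langle f'(y),y-x\rangle\ge c\|y-x\|^2$ near $x$. Then $\beta^*(f;x)=0$, and $x$ is an attractor of the gradient flow, which is the setting of [5].

Barrier heights govern the long-time behaviour of stochastic gradient descent with a constant step [3] and of simulated annealing with logarithmic cooling [10, 11, 16]. In those settings the decisive barriers have a fixed height. Here infinitely many barriers shrink together with the step, and the threshold depends on the ratio of the depth of a well to its level.

We have not decided the critical case $\beta=\beta^*(f;x)$. Necessity of the barrier condition is proved only for the functions of Theorem 4, and the isotropy of the noise is used in both main proofs.
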